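\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Order Preserving Transport]{Order preserving optimal transport in the plane and the comparison of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which pairs of bivariate copulas the quadratic optimal transport map preserves the component-wise order, whatever the marginals. For copulas with smooth positive densities on the closed square, we give a necessary and sufficient condition: the relative local dependence~$c^{-1}\partial_{12}\log c$ of the target must be at least that of the source on an explicit set of pairs of points. Equivalently, Kendall's~$\tau$ must be ordered after every common sequence of trimmings of the two populations. We also give a sufficient condition, separation by a Frank copula, which requires only atomless source marginals and applies to every continuous surplus that is additive across attributes and strictly supermodular in each. The Frank family is totally ordered by order preservation, whereas two distinct Gaussian copulas with positive correlations are never ordered. We apply the results to two-dimensional assortative matching and to the vector Lorenz map.
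\vskip20pt

\noindent\textit{Keywords}: Optimal transport, vector quantiles, copulas, dependence ordering, assortative matching, multidimensional inequality

\vskip10pt

\noindent\textit{JEL codes}: C61, C78, D63
\end{abstract}

\maketitle

\section*{Introduction}

The increasing rearrangement of one univariate distribution into another has two properties that hold for every pair of distributions. It maximizes correlation, and it never reverses the order of two individuals. Together, they give the theorem of \cite{Becker} that efficient matching is positive assortative. The second property is also the reason why the integrated quantile of \cite{Gastwirth} can be read as the share of a resource held by the poorest.

With several attributes, the optimal transport map of \cite{Brenier} and \cite{McCann} retains the first property. It is the vector quantile of \cite{CGHH}, which \citet*{FHPR} integrate to define a Lorenz map and a Gini index. The second property can fail: an individual who has more of every attribute than another may be sent to a point with less of some attribute. \cite{FHPR} show what is gained when it holds. If the potential of a bivariate vector quantile is supermodular, the Lorenz map lies below that of the equal allocation, and the two resources are positive quadrant dependent. Their monotone regressive transfers, which model increases in dependence, also have non negative Jacobians. These are conditions on the solution of a transport problem rather than on its data. They suggest that transport to a \emph{more dependent} distribution should preserve order. We determine the sense in which this is true for two attributes.

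Since dependence is a property of copulas, we require order preservation for all marginals. The answer involves the function~$\kappa=c^{-1}\partial_{12}\log c$ of a copula density~$c$. For densities that are smooth and positive on the closed square, theorem~\ref{thm:char} shows that order is always preserved if and only if the value of~$\kappa$ for the target at~$x$ is at least its value for the source at~$u$, for every pair~$(u,x)$ in an explicit set. That set is computed from the two distribution functions and their derivatives, without solving a transport problem in the plane. An equivalent condition compares Kendall's~$\tau$ on subpopulations. It shows that the relation is transitive among such copulas, although a composition of optimal maps is in general not optimal.

Theorem~\ref{thm:frank} dispenses with densities and with the bilinear surplus. Frank copulas have constant~$\kappa$, and a constant bound on~$\kappa$ can be expressed as an inequality between the masses of four adjacent rectangles. Suppose that the source has atomless marginals and is, in this sense, at most as dependent as some Frank copula, and that the target is at least as dependent. Then, for every continuous surplus that is a sum of strictly supermodular functions of one attribute each, there is a cyclically monotone matching that preserves order. This is a two-dimensional version of Becker's theorem in which attributes may be positively dependent on both sides of the market.

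Familiar comparisons of dependence are not sufficient. Between bivariate normal distributions, the transport map preserves order whenever the target has the larger correlation. If both correlations are positive and they differ, we show that a change of marginals can always destroy this property.

The closest mathematical antecedent is \cite{Caff00}, who applies the maximum principle to derivatives of the transport potential. He proves that transport from a Gaussian to a more log-concave distribution is a contraction, and gives conditions of FKG type under which every point is moved upwards. The latter compares a point with its image, whereas we compare the images of two points. In the matching literature, \cite{Lindenlaub} defines multidimensional positive sorting through the principal minors of the Jacobian of the matching, which leaves the sign of cross effects free, and solves the Gaussian model. \cite{BOT} derive comparative statics with respect to the technology. The function~$\partial_{12}\log c$ is due to \cite{HW}. The ratio~$\kappa$ is studied by \cite{SS}, who show that it does not depend on the marginals, compute it for the Frank, Clayton and Farlie-Gumbel-Morgenstern families, and relate it to Kendall's~$\tau$ on small rectangles. The equation~$\kappa=\mathrm{constant}$ appears in work on Mallows permutations by \cite{Starr} and \cite{SW}, and the latter use a decomposition into four rectangles. \cite{Schriever} orders dependence through the existence of suitable order preserving maps, which need not be optimal. We borrow from \cite{CGS} the device of giving very unequal weights to the attributes, and the idea of continuation from that limit.

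\subsubsection*{Plan of the paper}

Section~\ref{sec:main} states the two theorems and works out examples. Section~\ref{sec:ineq} draws consequences for sorting and inequality measurement. Proofs are collected in the appendix.

\section{Order Preserving Rearrangements}
\label{sec:main}

\subsection{Definition of the ordering}

For~$u,v\in\R^2$, we write~$u\le v$ for component-wise inequality and~$u\ll v$ if both inequalities are strict. Given a continuous surplus~$s(u,x)$, a coupling of two distributions~$\mu$ and~$\nu$ on~$\R^2$ is \emph{$s$-cyclically monotone} if~$\sum_is(u^i,x^i)\ge\sum_is(u^i,x^{i+1})$ for every finite cycle of points~$(u^i,x^i)$ of its support. We omit~$s$ when~$s(u,x)=u^\top x$. By \cite{McCann}, if~$\mu$ is absolutely continuous, there is exactly one cyclically monotone coupling, and it is induced by the gradient~$T=\nabla\psi$ of a convex function. We call~$T$ the \emph{transport map} from~$\mu$ to~$\nu$.

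\begin{definition}[Order preservation]
A coupling is \emph{order preserving} if~$u\ll v$ implies~$x\le y$ for all~$(u,x)$ and~$(v,y)$ in its support. A transport map is order preserving if the coupling it induces is.
\end{definition}

If the support of~$\mu$ is a rectangle on which~$\psi$ is~$C^2$, this means~$\partial_{12}\psi\ge0$, i.e., a supermodular potential. We identify a copula~$C$ with the measure it defines. A distribution \emph{has copula~$C$} if it is the law of~$(g_1(V_1),g_2(V_2))$, with~$V\sim C$ and~$g_1,g_2$ non decreasing.

\begin{definition}[Transport ordering of copulas]
For absolutely continuous copulas, we write~$C_0\trianglelefteq C_1$ if the transport map from~$\mu$ to~$\nu$ is order preserving for every absolutely continuous~$\mu$ with copula~$C_0$ and every~$\nu$ with copula~$C_1$.
\end{definition}

\subsection{Characterization}

Following \cite{SS}, the \emph{relative local dependence} of a positive~$C^2$ density~$f$ is
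\[
\kappa_f:=\frac1f\,\frac{\partial^2\log f}{\partial u_1\partial u_2}.
\]
It is unchanged by a smooth increasing change of each coordinate.\footnote{Up to a constant factor, $\kappa_f$ is the curvature of the Lorentzian metric~$f\,du_1du_2$, whose causal order is the component-wise order. Our two theorems are therefore curvature comparison theorems.} For copulas~$C_0,C_1$ with positive densities~$c_0,c_1$, we write~$\kappa_i:=\kappa_{c_i}$ and~$F_i(y|z):=\int_0^yc_i(z,t)\,dt$. The \emph{Knothe-Rosenblatt map} is
\[
K(u):=(u_1,k(u)),\qquad\mbox{where }F_1(k(u)|u_1)=F_0(u_2|u_1).
\]
A point~$u$ divides the plane into four quadrants~$\SW(u)$, $\NE(u)$, $\NW(u)$ and~$\SE(u)$, with~$\SW(u)=\{v:v\le u\}$ and the first coordinate horizontal.

\begin{definition}[Quadrant ordered pairs]
For~$u,x\in(0,1)^2$, let~$\delta_{\SW}:=C_1(\SW(x))-C_0(\SW(u))$, and define~$\delta_{\NE},\delta_{\NW},\delta_{\SE}$ likewise. The pair~$(u,x)$ is \emph{quadrant ordered} if
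\[
\delta_{\SW}\ge0,\qquad\delta_{\NE}\ge0,\qquad\delta_{\NW}\le0,\qquad\delta_{\SE}\le0.
\]
\end{definition}

\begin{definition}[Matched rectangles]
Start from~$R_0=R_1=[0,1]^2$. A \emph{trim} moves the same side (left, right, bottom or top) of both rectangles inwards, so that~$C_0(R_0)$ and~$C_1(R_1)$ remain equal and positive. Any pair~$(R_0,R_1)$ obtained by finitely many trims is called \emph{matched}.
\end{definition}

For instance, one may drop the top income decile of each population, and then the bottom wealth quartile of what remains. We write~$\tau(C|R)$ for Kendall's~$\tau$ of~$C$ conditioned on~$R$.

\begin{assumption}
\label{ass}
The densities~$c_0$ and~$c_1$ are positive and~$C^\infty$ on~$[0,1]^2$.
\end{assumption}

\begin{theorem}
\label{thm:char}
Under assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item $C_0\trianglelefteq C_1$.
\item $\tau(C_0|R_0)\le\tau(C_1|R_1)$ for all matched rectangles~$(R_0,R_1)$.
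\item $\kappa_0(u)\le\kappa_1(x)$ for all~$u,x\in(0,1)^2$ such that~$x=K(u)$ or~$(u,x)$ is quadrant ordered.
\end{enumerate}
\end{theorem}

Statement~(1) concerns a family of Monge-Amp\`ere equations indexed by four marginal distributions. Statement~(3) is one inequality between explicit functions on a subset of~$(0,1)^4$. Necessity requires no regularity at the boundary.

\begin{proposition}
\label{prop:nec}
The implications~$(1)\Rightarrow(2)\Rightarrow(3)$ hold as soon as~$c_0,c_1$ are positive and~$C^2$ on~$(0,1)^2$ and~$F_i(1|z)=1$ for all~$z\in(0,1)$, $i=0,1$.
\end{proposition}

\begin{proposition}
\label{prop:order}
The relation~$\trianglelefteq$ is a partial order on the copulas with positive~$C^\infty$ densities on~$[0,1]^2$.
\end{proposition}

\subsection{General distributions and general surplus}

Condition~(3) holds in particular when a constant separates~$\kappa_0$ from~$\kappa_1$. This case can be stated without densities. A \emph{block} consists of four rectangles~$I_a\times J_b$, $a,b\in\{0,1\}$, where the interval~$I_0$ lies to the left of the interval~$I_1$, they are disjoint, their union is an interval, and the same holds for~$J_0,J_1$. Intervals may be unbounded or degenerate. The \emph{table} of a distribution on a block lists the four masses~$p=(p_{\SW},p_{\NE},p_{\NW},p_{\SE})$. Set~$e_\theta(t):=(e^{\theta t}-1)/\theta$, with~$e_0(t):=t$, and
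\[
\Delta_\theta(p):=e_{-\theta}(p_{\SW})\,e_{-\theta}(p_{\NE})-e_\theta(p_{\NW})\,e_\theta(p_{\SE}).
\]

\begin{definition}[Dependence bounds]
A distribution has \emph{dependence at least~$\theta$} if~$\Delta_\theta\ge0$ for all its tables, and \emph{dependence at most~$\theta$} if~$\Delta_\theta\le0$ for all its tables.
\end{definition}

Both properties are preserved by non decreasing maps of each coordinate, since the preimage of a block is a block. Dependence at least~$0$ is total positivity of order two, also called affiliation.

\begin{proposition}
\label{prop:local}
Suppose a distribution is concentrated on an open rectangle, where it has a positive~$C^2$ density~$f$. It has dependence at least (resp.\ at most)~$\theta$ if and only if~$\kappa_f\ge2\theta$ (resp.\ $\kappa_f\le2\theta$) everywhere.
\end{proposition}

\begin{assumption}
\label{ass:s}
The surplus is~$s(u,x)=s_1(u_1,x_1)+s_2(u_2,x_2)$, where each~$s_k:\R^2\to\R$ is continuous, and~$s_k(\cdot,b)-s_k(\cdot,a)$ is strictly increasing whenever~$a<b$.
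\end{assumption}

\begin{theorem}
\label{thm:frank}
Let~$\theta\in\R$. Suppose that~$\mu$ has atomless marginals and dependence at most~$\theta$, and that~$\nu$ has dependence at least~$\theta$. Under assumption~\ref{ass:s}, some $s$-cyclically monotone coupling of~$\mu$ and~$\nu$ is order preserving. In particular, if~$\mu$ is absolutely continuous, the transport map from~$\mu$ to~$\nu$ is order preserving.
\end{theorem}

No moments are required, and~$\nu$ may be discrete or singular. If one of two copulas as in proposition~\ref{prop:nec} has constant~$\kappa$, separation by a constant is also necessary for~$C_0\trianglelefteq C_1$, because~$K$ is a bijection.

\subsection{Examples}

Proposition~\ref{prop:nec} applies in all the examples below.

\begin{example}[Frank copulas]
The Frank copula with parameter~$\theta$ is defined by~$e_{-\theta}(C(u))\,e_{-\theta}(1)=e_{-\theta}(u_1)\,e_{-\theta}(u_2)$. Its density is proportional to~$\exp\{\theta(2C(u)-u_1-u_2)\}$, so~$\kappa=2\theta$. Two Frank copulas therefore satisfy~$C_0\trianglelefteq C_1$ if and only if~$\theta_0\le\theta_1$.
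\end{example}

\begin{example}[Gaussian copulas]
\label{ex:gauss}
In terms of normal scores~$z$, the Gaussian copula with correlation~$\rho\in(-1,1)$ has
\[
\kappa=\frac{2\pi\rho}{\sqrt{1-\rho^2}}\exp\left(\frac{z_1^2-2\rho z_1z_2+z_2^2}{2(1-\rho^2)}\right).
\]
Two such copulas satisfy~$C_0\trianglelefteq C_1$ if and only if~$\rho_0=\rho_1$ or~$\rho_0\le0\le\rho_1$. In the first case the transport map acts on each coordinate separately, and in the second theorem~\ref{thm:frank} applies. Conversely, (2) forces~$\rho_0\le\rho_1$, and every pair~$(u,u)$ is then quadrant ordered by Slepian's inequality. For large~$t$, the inequality~$\kappa_0\le\kappa_1$ fails at~$z=(t,t)$ if~$0<\rho_0<\rho_1$, and at~$z=(t,-t)$ if~$\rho_0<\rho_1<0$.

By contrast, between normal distributions with covariances~$\Sigma_0,\Sigma_1$, the Jacobian of the transport map is a positive multiple of~$\Sigma_1+(\det\Sigma_0\Sigma_1)^{1/2}\Sigma_0^{-1}$, which is non negative whenever~$\rho_0\le\rho_1$. Finally, a Frank copula precedes a Gaussian copula with~$\rho\ge0$ if and only if~$\theta\le\pi\rho/\sqrt{1-\rho^2}$.
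\end{example}

\begin{example}[Clayton copulas]
For~$C(u)=(u_1^{-a}+u_2^{-a}-1)^{-1/a}$, $a>0$, we have~$\kappa=a(1+2a)/((1+a)C)$ and~$F(u_2|u_1)=(C/u_1)^{1+a}$. At conditional rank~$q=F_0(u_2|u_1)$, the ratio~$\kappa_1(K(u))/\kappa_0(u)$ is a constant times~$q^{1/(1+a_0)-1/(1+a_1)}$. If~$0<a_0<a_1$, it tends to~$0$ with~$q$, so~$C_0\trianglelefteq C_1$ fails.
\end{example}

\begin{example}[Farlie-Gumbel-Morgenstern copulas]
Let~$c_i=1+a_i(1-2u_1)(1-2u_2)$ with~$0<a_0<a_1<1$, so that~$\kappa_i=4a_i/c_i^3$. If~$a_0\ge1/2$, condition~(3) fails near the origin, as~$a/(1+a)^3$ decreases on~$[1/2,1]$. If~$a_1\le1/5$, then~$C_0\trianglelefteq C_1$, although no constant separates~$\kappa_0$ from~$\kappa_1$ when~$a_0$ is close to~$a_1$.

To see this, set~$\varepsilon:=a_1-a_0$, $\bar t:=1-t$ and~$d:=\|x-u\|_\infty$. For a quadrant ordered pair, compare the share of the lower quadrant within the left half, and within the right half. This gives
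\[
x_2+a_1\bar x_1x_2\bar x_2\ge u_2+a_0\bar u_1u_2\bar u_2,\qquad
x_2-a_1x_1x_2\bar x_2\le u_2-a_0u_1u_2\bar u_2,
\]
and the same holds with coordinates exchanged. Hence~$d\le\varepsilon/4+5a_0d/4$, so~$d\le\varepsilon/3$. This bound also holds when~$x=K(u)$, since~$F_i(y|z)=y+a_i(1-2z)y\bar y$. Then~$c_1(x)-c_0(u)\le\varepsilon+4a_0d\le19\varepsilon/15$ and~$c_0\ge4/5$. Therefore~$\log(\kappa_1(x)/\kappa_0(u))\ge\varepsilon/a_1-19\varepsilon/4>0$.
\end{example}

\section{Multi-attribute sorting and inequality}
\label{sec:ineq}

\subsection{Assortative matching}

Let~$\mu$ describe the two skills of workers and~$\nu$ the two requirements of jobs. For a continuous surplus and compact supports, the couplings that maximize total surplus are exactly the $s$-cyclically monotone ones \citep[theorem~5.10]{Villani}. Order preservation means that a worker who is better in both skills holds a job that is at least as demanding in both. Theorem~\ref{thm:frank} gives a condition on the two populations under which such an efficient matching exists for every technology in assumption~\ref{ass:s}. Under assumption~\ref{ass}, theorem~\ref{thm:char} gives the exact condition for the class of technologies~$a_1(u_1)b_1(x_1)+a_2(u_2)b_2(x_2)$ with continuous strictly increasing factors. Indeed, these factors amount to changes of marginals, and the marginals they produce are weakly dense.

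The same results apply to redistribution. If~$\mu$ and~$\nu$ are the distributions of two resources before and after a reform, with finite variances and~$\mu$ absolutely continuous, the transport map implements the reform with the smallest mean squared transfer. Order preservation says that nobody overtakes, in either resource, a person who initially had more of both.

\subsection{Lorenz map and Gini index}

Let~$X$ be an allocation in~$\R_+^2$, normalized so that both components have mean one. Let~$Q$ be the transport map from the uniform distribution on~$[0,1]^2$ to the law of~$X$. The Lorenz map and the Gini index of \cite{FHPR} are
\[
\mathcal L_X(r)=\int_{[0,r]}Q(u)\,du,\qquad
G(X)=1-2\int_{[0,1]^2}(1-u_1)(1-u_2)(Q_1+Q_2)\,du.
\]
The uniform distribution has~$\kappa=0$. The special case~$\theta=0$ of theorem~\ref{thm:frank} thus replaces their assumption on~$Q$ with an assumption on~$X$, which covers their lognormal allocations with non negative correlation.

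\begin{proposition}
\label{prop:lorenz}
If~$X$ has dependence at least~$0$, then~$Q$ is order preserving, $\mathcal L_X(r)\le(r_1r_2,r_1r_2)$ for all~$r$, and~$G(X)$ is at least the average of the Gini indices of~$X_1$ and~$X_2$.
\end{proposition}

\section*{Concluding remarks}

For smooth positive copula densities, order preservation for all marginals is a dependence ordering with an explicit local description. Three questions remain open. We do not know whether the conditions of theorem~\ref{thm:char} are sufficient for every surplus in assumption~\ref{ass:s}. We do not know whether they are sufficient for copula densities that vanish or blow up at the boundary. In both cases, theorem~\ref{thm:frank} gives a positive answer when a constant separates the two copulas. Finally, both proofs are specific to the plane, and we make no claim about three or more attributes.

\appendix

\section{Additional details and results}

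We use the following fact throughout. If~$\pi_n\to\pi$ weakly, each point of the support of~$\pi$ is a limit of points of the supports of~$\pi_n$. Hence order preservation passes to weak limits. So does $s$-cyclical monotonicity, also when~$s$ varies and converges locally uniformly. Couplings whose marginals converge weakly are tight.

\subsection{The Knothe-Rosenblatt map}

\begin{lemma}
\label{lem:knothe}
Let assumption~\ref{ass} hold, and suppose~$\kappa_0\le\kappa_1\circ K$.
$(i)$~If equality holds everywhere, then~$C_0=C_1$.
$(ii)$~Let~$u,x$ be interior to a strip~$[\alpha,\alpha']\times[0,1]$. If~$(u,x)$ is quadrant ordered for the restrictions of~$C_0,C_1$ to the strip, it is quadrant ordered for~$C_0,C_1$.
\end{lemma}

\begin{proof}
Let~$\Psi_i(z,q)$ be the value of~$\partial_zF_i(y|z)$ at~$y=F_i^{-1}(q|z)$. Then~$\partial_q\Psi_i=\partial_1\log c_i$ and~$\partial_q^2\Psi_i=\kappa_i$, both evaluated at~$(z,y)$, and~$\Psi_i$ vanishes at~$q=0,1$. Thus~$\Psi_0-\Psi_1$ is concave in~$q$ and non negative. Differentiating the equation that defines~$k$ gives~$c_1\partial_1k=\Psi_0-\Psi_1\ge0$. In case~$(i)$, $\partial_1k=0$. Then~$k$ is an increasing function of~$u_2$ that preserves the uniform law, so~$K$ is the identity.

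For~$(ii)$, set~$\phi(z):=F_1(x_2|z)-F_0(u_2|z)$. It has the sign of~$x_2-k(z,u_2)$, which is non increasing in~$z$. We have~$\int_\alpha^{\min(u_1,x_1)}\phi\ge0$. This follows from~$\delta_{\SW}\ge0$ in the strip if~$x_1\le u_1$, and from~$\delta_{\NW}\le0$ otherwise. Hence~$\phi\ge0$ on~$[0,\alpha]$. Restoring the part of the square to the left of the strip adds~$\int_0^\alpha\phi$ to~$\delta_{\SW}$ and subtracts it from~$\delta_{\NW}$, so their signs are kept. The right part is treated in the same way, after a half-turn of the square.
\end{proof}

\subsection{The Monge-Amp\`ere equation on a rectangle}

In this subsection, $f$ and~$g$ are positive~$C^\infty$ probability densities on the same closed rectangle~$\Omega=[0,\ell_1]\times[0,\ell_2]$. The transport map from~$f$ to~$g$ is~$T=\nabla\psi$, and~$A:=D^2\psi$. The reflection argument below is known; see for instance \cite{Jhaveri}.

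\begin{lemma}
\label{lem:reg}
The potential~$\psi$ is~$C^{2,3/4}$ on~$\Omega$ and smooth in its interior. The matrix~$A$ is uniformly positive definite, $T$ is a diffeomorphism of~$\Omega$ that fixes the corners, $\psi_{12}=0$ on~$\partial\Omega$, and~$|D^3\psi|\le B\,\mathrm{dist}(\cdot,\partial\Omega)^{-1/4}$ for a constant~$B$. Along a continuous compact path of data~$(\ell,f,g)$, the bounds are uniform, and~$T$ varies continuously in~$C^1$ up to the boundary and in~$C^\infty$ on interior compact sets.
\end{lemma}

\begin{proof}
Extend~$f$ and~$g$ by even reflections to Lipschitz functions with periods~$2\ell_1,2\ell_2$. We use the periodic form, due to \cite{Cordero}, of the regularity theory of \cite{Caff90,Caff92}. It states that there is a convex~$\psi$, unique up to a constant, such that~$\psi-|u|^2/2$ is periodic and~$\nabla\psi$ pushes~$f$ to~$g$. Moreover, $\psi\in C^{2,\alpha}$ for all~$\alpha<1$, with bounds controlled by~$\alpha$, the periods, and the lower bounds and Lipschitz norms of the densities. Since~$\det A=f/g(T)$, the matrix~$A$ is uniformly positive definite.

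By uniqueness, $\psi-|u|^2/2$ is even across each side of~$\Omega$. So~$\psi_k=u_k$ on the lines~$u_k\in\ell_k\mathbb Z$. As~$\psi_k$ increases in~$u_k$, the map~$\nabla\psi$ sends~$\Omega$ onto itself, fixes the corners, and has~$\psi_{12}=0$ on~$\partial\Omega$. Its restriction is therefore~$T$. Interior smoothness follows from Schauder estimates. The function~$\psi_k$ solves~$\tr(A^{-1}D^2\psi_k)=\partial_k\log(f/g(T))$, whose coefficients and right-hand side are in~$C^{3/4}(\Omega)$. On an interior ball of radius~$d$, it differs from its tangent affine function by~$O(d^{7/4})$. The interior Schauder estimate gives~$|D^2\psi_k|=O(d^{-1/4})$ at the center. Continuity follows from the uniform bounds and uniqueness.
\end{proof}

The next identity explains the role of~$\kappa$. Set~$V:=-\log f$ and~$W:=-\log g$. Derivatives of~$W$ are evaluated at~$T(u)$.

\begin{lemma}
\label{lem:id}
Let~$L\phi:=\tr(A^{-1}D^2\phi)-\nabla W^\top\nabla\phi$. In the interior of~$\Omega$, the function~$\omega:=\psi_{12}/\sqrt{\det A}$ satisfies
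\begin{equation}
\label{eq:id}
L\omega-(\Gamma+\gamma)\,\omega=-\sqrt{f\,g(T)}\;\bigl(\kappa_g(T)-\kappa_f\bigr).
\end{equation}
Here~$\gamma:=\frac12\tr(AD^2W+A^{-1}D^2V)$, and~$0\le\Gamma\le B|D^3\psi|^2$ with~$B$ controlled by~$\|A^{-1}\|_\infty$.
\end{lemma}

\begin{proof}
At a given point, write~$A^{-1}=\sum_m\xi_m\xi_m^\top$, and let~$Z_m$ be the derivative of~$A$ in the direction~$\xi_m$. Differentiate~$\log\det A=W(T)-V$ twice. By the symmetry of third derivatives,
\[
LA=\sum_mZ_mA^{-1}Z_m+E,\qquad E:=A\,D^2W\,A-D^2V.
\]
Let~$\Phi(A):=A_{12}/\sqrt{\det A}$. For symmetric~$Z$ and~$N:=A^{-1}Z$,
\begin{align*}
\sqrt{\det A}\;D\Phi[Z]&=Z_{12}-\tfrac12A_{12}\tr N,\\
\sqrt{\det A}\;D^2\Phi[Z,Z]&=-Z_{12}\tr N+\tfrac14A_{12}(\tr N)^2+\tfrac12A_{12}\tr(N^2).
\end{align*}
The Cayley-Hamilton theorem gives~$ZA^{-1}Z=(\tr N)Z-(\det N)A$. Hence
\[
D\Phi[ZA^{-1}Z]+D^2\Phi[Z,Z]=\bigl(\tfrac14(\tr N)^2-\det N\bigr)\,\Phi(A).
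\]
The factor in parentheses is non negative, because~$N$ has real eigenvalues. Let~$\Gamma$ be its sum over~$Z=Z_m$. By the chain rule, $L\omega=\Gamma\omega+D\Phi[E]$. Since~$E_{12}=W_{12}\det A+A_{12}\tr(AD^2W)-V_{12}$, we get
\[
D\Phi[E]=\gamma\omega+(W_{12}\det A-V_{12})/\sqrt{\det A}.
\]
Now substitute~$W_{12}=-g(T)\kappa_g(T)$, $V_{12}=-f\kappa_f$ and~$\det A=f/g(T)$.
\end{proof}

\subsection{Distributions on a grid}

A measure on a finite grid is a matrix~$(p_{ij})$, where the column~$i$ increases to the right and the row~$j$ increases upwards. Its tables are obtained by summing over non empty ranges of consecutive rows and columns. A \emph{square} is a block of four single entries. The \emph{mixed difference} of a function~$h$ on a square is~$h_{\SW}+h_{\NE}-h_{\NW}-h_{\SE}$.

\begin{lemma}
\label{lem:merge}
If all~$p_{ij}>0$ and~$\Delta_\theta>0$ on every square, then~$\Delta_\theta>0$ for every table. The same holds with~$\Delta_\theta<0$.
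\end{lemma}

\begin{proof}
Take two adjacent rows, with partial sums~$Y_i$ in the lower row and~$Z_i$ in the upper row, starting from~$Y_0=Z_0=0$. Both coordinates of~$P_i:=(e_\theta(Y_i),e_{-\theta}(Z_i))$ increase with~$i$. We have~$e_\theta(a+b)-e_\theta(a)=e^{\theta a}e_\theta(b)$ and~$e_\theta(a)-e_\theta(a-b)=e^{\theta a}e_{-\theta}(b)$. So, if~$q$ is the table formed by these rows and the column ranges~$(i,k]$ and~$(k,l]$,
\[
\det(P_k-P_i,\,P_l-P_k)=e^{\theta(Y_k-Z_k)}\Delta_\theta(q).
\]
The hypothesis says that the slopes of the polygon~$(P_i)$ strictly increase (resp.\ decrease). The same then holds for consecutive chords. Hence merging adjacent columns preserves the hypothesis. By symmetry, so does merging adjacent rows.
\end{proof}

\begin{lemma}
\label{lem:approx}
A distribution with dependence at least~$\theta$ is a weak limit of distributions on finite grids with all~$p_{ij}>0$ and~$\Delta_\theta>0$ for every table.
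\end{lemma}

\begin{proof}
Round each coordinate by a non decreasing map with finite range, and delete null rows and columns. This reduces the claim to a probability matrix~$p$ with positive row and column sums and~$\Delta_\theta\ge0$ for all tables. In any such table,
\begin{equation}
\label{eq:rule}
p_{\NW}>0\mbox{ and }p_{\SE}>0\quad\Longrightarrow\quad p_{\SW}>0\mbox{ and }p_{\NE}>0.
\end{equation}

First, if~$p_{ij}=0$, one of the corner sets~$\{k\le i,\,l\ge j\}$ and~$\{k\ge i,\,l\le j\}$ is null. Suppose that both have positive mass. If column~$i$ had no mass above row~$j$, it would have mass below, and~(\ref{eq:rule}) would fail for the columns~$\{k<i\},\{i\}$ and the rows~$\{l<j\},\{l\ge j\}$. So column~$i$ has mass above row~$j$. Symmetrically, row~$j$ has mass to the right of column~$i$. Then~(\ref{eq:rule}) for the columns~$\{i\},\{k>i\}$ and the rows~$\{j\},\{l>j\}$ gives~$p_{ij}>0$, a contradiction.

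Second, we make~$\Delta_\theta$ positive on the squares with four positive entries. On such a square, its partial derivatives are positive in~$p_{\SW},p_{\NE}$ and negative in~$p_{\NW},p_{\SE}$. For large~$B$, it therefore has a positive derivative along both~$B^{i+j}\mathbf 1\{p_{ij}>0\}$ and~$-B^{j-i}\mathbf 1\{p_{ij}>0\}$. Take a small step along a positive combination of these directions with total mass zero.

Third, we fill the zeros. Let~$n_{ij}$ count the null corner sets, of the two types above, that contain~$(i,j)$. It is positive exactly at the zero entries. Replace these entries by~$\varepsilon^{n_{ij}}$ and normalize. The indicator of a corner set has non positive mixed differences. If a square contains a zero, then the northwest corner set with vertex at its~$\NW$ entry, or the southeast one with vertex at its~$\SE$ entry, is null. That set contributes~$-1$ to the mixed difference of~$n$. So~$p_{\SW}p_{\NE}/(p_{\NW}p_{\SE})\to\infty$ on this square as~$\varepsilon\to0$. Since~$e_{\pm\theta}(t)/t$ is bounded above and away from zero on~$(0,1]$, we have~$\Delta_\theta>0$ on all squares for small~$\varepsilon$. Lemma~\ref{lem:merge} concludes.
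\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of proposition~\ref{prop:nec}]
\emph{(1) implies (2).} Call a pair of rectangles \emph{good} if, for all bounded non decreasing~$g_1,g_2$, the transport map from~$C_0(\cdot|R_0)$ to the image of~$C_1(\cdot|R_1)$ under~$g=(g_1,g_2)$ is order preserving. The pair of full squares is good. We show that trims preserve this property.

Take a good pair, and cut both rectangles vertically so that the two left parts have equal mass. Horizontal cuts are symmetric. Let~$U\sim C_0(\cdot|R_0)$ and~$V\sim C_1(\cdot|R_1)$, and let~$\zeta\in\{0,1\}$ indicate that~$V$ is in the right part. Couple them so that~$(g_1(V_1)+n\zeta,g_2(V_2))$ is the image of~$U$ under the transport map. Let~$\pi$ be a weak limit point of the laws~$\pi_n$ of~$(U,g(V),\zeta)$. Any two points of the support of~$\pi_n$ satisfy
\[
n(u_1-u_1')(\zeta-\zeta')+(u-u')^\top(y-y')\ge0.
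\]
Hence~$(u_1-u_1')(\zeta-\zeta')\ge0$ on the support of~$\pi$. So, under~$\pi$, $\zeta$ almost surely indicates the right part of~$R_0$. For each value of~$\zeta$, the conditional law of~$(U,g(V))$ under~$\pi_n$ is cyclically monotone and order preserving, since translations affect neither property. The same holds under~$\pi$. So the pair of left parts and the pair of right parts are good.

All matched pairs are thus good. Take~$g$ equal to the identity. For atomless marginals, $\tau=4\,\mathbb P(U\le U')-1$ with~$U'$ an independent copy of~$U$. An order preserving map cannot reduce this probability, which proves~(2).

\emph{(2) implies (3).} If rectangles~$R$ shrink to an interior point~$u$, then
\begin{equation}
\label{eq:tau}
\tau(C_i|R)/C_i(R)\to\kappa_i(u)/18.
\end{equation}
This is the limit in proposition~4 of \cite{SS}; we check that it holds for arbitrary side lengths~$l_1,l_2$. Rescale~$R$ to~$t\in[-\frac12,\frac12]^2$ and set~$\lambda:=\partial_{12}\log c_i(u)$. The conditional density is~$f_1(t_1)f_2(t_2)\exp\{l_1l_2(\lambda t_1t_2+o(1))\}$, where~$f_1,f_2$ are probability densities that tend uniformly to~$1$. An increasing change of each coordinate, which moves points by~$o(1)$, turns it into~$1+l_1l_2(\lambda t_1t_2+o(1))$. For this density, $\mathbb P(U\le U')=\frac14+l_1l_2(\lambda/72+o(1))$, which gives~(\ref{eq:tau}).

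Matched rectangles have equal masses. So it suffices to find matched rectangles that shrink to~$u$ and~$x$. If~$x=K(u)$, trim to the vertical strip of half-width~$\varepsilon$ around~$u_1$, and then to the conditional ranks within~$\varepsilon$ of~$F_0(u_2|u_1)$. By Scheff\'e's lemma, the conditional laws of the second coordinate converge to~$F_i(\cdot|u_1)$. The rectangles therefore shrink to~$u$ and~$x$.

Now let~$(u,x)$ be quadrant ordered. For a matched pair with~$u$ interior to~$R_0$ and~$x$ interior to~$R_1$, compute the four numbers~$\delta$ with the restrictions of~$C_0,C_1$ to these rectangles. They sum to zero. Suppose they have the quadrant ordered signs and are not all zero. Choose a positive and a negative one. Their quadrants lie along a common side; say~$\delta_{\SW}>0>\delta_{\NW}$, along the left side. Trim that side continuously, and stop as soon as one of the two vanishes. Their sum and the other two numbers do not change.

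If the side reaches~$x$, then~$\delta_{\SW}\le0$, and if it reaches~$u$, then~$\delta_{\NW}\ge0$. So we stop no later than that. If the side has reached one of the two points when we stop, the inequalities~$\delta_{\SW}\ge0\ge\delta_{\NW}$ force it to have reached both, and the sum is zero. Thus, when the sum is not zero, the points remain interior and exactly one more~$\delta$ vanishes.

Start from the full squares. If all four~$\delta$ are non zero, nearby pairs are also quadrant ordered. By continuity of~$\kappa_0,\kappa_1$, we may then assume~$\delta_{\SW}+\delta_{\NW}=x_1-u_1\ne0$, and one trim leaves three non zero values. With three non zero values, any two have a non zero sum, and one trim leaves two. With two, one trim cancels both and leaves the opposite two quadrants untouched. In every case we reach a matched pair in which all~$\delta$ vanish and some quadrant has positive mass. Trimming to that quadrant gives a matched pair with~$u$ and~$x$ as corresponding corners. Finally, trim the far vertical side until both widths are small, and the far horizontal side until both heights are small.
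\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:char}]
It remains to prove that~(3) implies~(1). If~$C_0=C_1$, the coordinate by coordinate increasing rearrangement is the transport map, and it preserves order. Otherwise, lemma~\ref{lem:knothe}$(i)$ gives~$a\in(0,1)$ such that~$\kappa_0<\kappa_1\circ K$ somewhere on the line~$u_1=a$.

By weak approximation, it suffices to treat marginals whose four quantile functions are smooth on~$[0,1]$ with positive derivatives. Translations, and the scalings~$(u_k,x_k)\mapsto(\lambda_ku_k,x_k/\lambda_k)$ with~$\lambda_k>0$, affect neither cyclical monotonicity nor order. So we may assume that both distributions are supported on the same rectangle~$[0,\ell_1]\times[0,\ell_2]$.

\emph{Step 1: a path of problems.} For~$\sigma\in[0,1]$, consider the probability densities~$c_i(a+\sigma(u_1-a),u_2)$, $i=0,1$, on the unit square. For~$\sigma>0$, they are the conditional laws on a vertical strip of width~$\sigma$ that contains the line~$u_1=a$, stretched to unit width. Let~$f_\sigma$ and~$g_\sigma$ be their images under~$(u_1,u_2)\mapsto(u_1,F_i(u_2|a))$, for~$i=0$ and~$i=1$ respectively. Then~$f_0=g_0=1$, and~$f_1,g_1$ have copulas~$C_0,C_1$. For~$\sigma\in[1,2]$, keep these copulas and interpolate the four quantile functions linearly to the prescribed ones. At each~$\sigma$ the two densities live on a common rectangle, so lemma~\ref{lem:reg} applies along the path. We identify this rectangle with the unit square by linear scaling.

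Let~$\hat u$ and~$\hat x$ be the points in the original copula coordinates that correspond to~$u$ and~$T_\sigma(u)$, and set~$m:=\min(\sigma,1)$. Then~$\kappa_{f_\sigma}(u)=m\kappa_0(\hat u)$ and~$\kappa_{g_\sigma}(T_\sigma(u))=m\kappa_1(\hat x)$. Let~$\M_\sigma$ be the operator on the left of~(\ref{eq:id}), and define
\[
H_\sigma:=\sqrt{f_\sigma\,g_\sigma(T_\sigma)}\,\bigl(\kappa_1(\hat x)-\kappa_0(\hat u)\bigr).
\]
For~$\sigma>0$, the function~$v_\sigma:=\omega_\sigma/m$ vanishes on the boundary and solves
\begin{equation}
\label{eq:v}
\M_\sigma v_\sigma=-H_\sigma.
\end{equation}
The set~$S:=\{\sigma\in(0,2]:v_\sigma\ge0\}$ is closed in~$(0,2]$. We must show that~$2\in S$.

\emph{Step 2: the sign of~$H_\sigma$.} The functions~$H_\sigma$ are uniformly Lipschitz and depend continuously on~$\sigma\in[0,2]$. They are non negative at the four corners, where~$\hat x=K(\hat u)$. At~$\sigma=0$, $T_0$ is the identity, $\hat u$ ranges over the line~$u_1=a$, and~$\hat x=K(\hat u)$. So~$H_0\ge0$ and~$H_0\not\equiv0$.

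Let~$\sigma\in S$. The Jacobian of~$T_\sigma$ has non negative entries. So~$T_\sigma$ maps~$\SW(u)$ and~$\NE(u)$ into the corresponding quadrants of~$x=T_\sigma(u)$. The Jacobian of~$T_\sigma^{-1}$ has positive diagonal and non positive off-diagonal entries. So~$T_\sigma^{-1}$ maps~$\NW(x)$ and~$\SE(x)$ into the corresponding quadrants of~$u$. Hence, for interior~$u$, the pair~$(\hat u,\hat x)$ is quadrant ordered in the strip. Lemma~\ref{lem:knothe}$(ii)$ and~(3) give~$H_\sigma\ge0$. Moreover~$v_\sigma\not\equiv0$. Otherwise~$T_\sigma$ would act on each coordinate separately, so that~$\hat x=K(\hat u)$ everywhere and~$H_\sigma\not\equiv0$ by the choice of~$a$, contrary to~(\ref{eq:v}).

\emph{Step 3: a barrier.} Constants~$B,b>0$ below do not depend on~$\sigma$. Set~$t_k:=u_k(1-u_k)$, $d:=\min(t_1,t_2)$ and~$D:=\max(t_1,t_2)$. Then~$d$ is comparable to the distance to the boundary, and~$D$ to the distance to the nearest corner. By step~2, $H_\sigma\ge-BD$ for all~$\sigma$. By lemmas~\ref{lem:reg} and~\ref{lem:id}, $\M_\sigma$ is uniformly elliptic with bounded first and second order coefficients. The coefficient of~$\partial_{12}$ is~$O(d^{3/4})$, $\gamma$ is bounded, and~$0\le\Gamma\le Bd^{-1/2}$. Define
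\[
\beta(u):=(t_1+t_1^{3/2})(t_2+t_2^{3/2}).
\]
The~$k$-th factor has a bounded first derivative and second derivative~$\frac34t_k^{-1/2}+O(1)$. Therefore
\[
\M_\sigma\beta\ge2bDd^{-1/2}-BD-Bd^{3/4}.
\]
Let~$N_\eta:=\{0<d<\eta\}$. Since~$d^{3/4}\le Dd^{-1/4}$, there is~$\eta_0>0$ such that
\begin{equation}
\label{eq:barrier}
\M_\sigma\beta\ge bDd^{-1/2}\quad\mbox{on }N_{\eta_0}.
\end{equation}
After reducing~$\eta_0$, the maximum principle holds on~$N_\eta$ for all~$\eta\le\eta_0$: if~$\M_\sigma\phi\le0$ in~$N_\eta$ and~$\liminf\phi\ge0$ at its boundary, then~$\phi\ge0$. This is the principle for domains of small measure used by \cite{BN}. Indeed, on~$\{\phi<0\}$ we have~$L\phi\le|\gamma|\phi^-$, because~$\Gamma\ge0$. The Alexandrov-Bakelman-Pucci estimate \citep[theorem~9.1]{GT} gives~$\sup\phi^-\le B|N_\eta|^{1/2}\sup\phi^-$, which forces~$\phi^-=0$.

\emph{Step 4: continuation.} Let~$\sigma_n>0$ converge to~$\sigma\in S\cup\{0\}$, and write~$v_n,H_n,\M_n$ for the objects at~$\sigma_n$. We claim that a subsequence lies in~$S$. This implies that~$S$ is open and contains all small~$\sigma>0$, so that~$S=(0,2]$.

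We first show that a subsequence of~$v_n$ converges locally uniformly to a function~$v\ge0$ with~$v\not\equiv0$ and~$\M_\sigma v\le0$. For~$\sigma\in S$, this holds with~$v=v_\sigma$ by step~2. For~$\sigma=0$, the coefficient~$\gamma$ tends uniformly to zero, because~$f_0=g_0=1$. The same estimate, now on the whole square, gives~$\sup v_n^{\pm}\le B\sup H_n^{\pm}$ for large~$n$. So~$v_n$ is bounded and~$v_n^-\to0$ uniformly. By interior Schauder estimates, a subsequence converges locally in~$C^2$ to some~$v\ge0$ with~$\M_0v=-H_0$. Since~$H_0\not\equiv0$, we have~$v\not\equiv0$.

By the strong maximum principle, $v>0$ in the open square. Choose~$\varepsilon>0$ with~$v\ge2\varepsilon\beta$ on the compact set~$\{d\ge\eta_0\}$. By step~3, this inequality extends to~$N_{\eta_0}$. Next, use~(\ref{eq:barrier}) to choose~$\eta\le\eta_0$ such that, for all~$n$,
\[
\M_n(v_n-\varepsilon\beta)\le BD-\varepsilon bDd^{-1/2}\le0\quad\mbox{on }N_\eta.
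\]
Far enough along the subsequence, $v_n\ge\varepsilon\beta$ on~$\{d\ge\eta\}$. Both functions vanish on the boundary of the square, so step~3 extends the inequality to~$N_\eta$. Hence~$\sigma_n\in S$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:order}]
A sequence of sides and trimmed masses determines one rectangle for each copula. So condition~(2) is reflexive and transitive. If~$C_0\trianglelefteq C_1$ and~$C_1\trianglelefteq C_0$, condition~(3) gives~$\kappa_0=\kappa_1\circ K$, and lemma~\ref{lem:knothe}$(i)$ gives~$C_0=C_1$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:local}]
Consider the table~$p$ of four squares of side~$\varepsilon$ that meet at~$u$. The moving average of~$f$ over such squares converges to~$f$ locally in~$C^2$, and~$\log e_\theta(t)=\log t+\theta t/2+O(t^2)$. Hence, locally uniformly in~$u$,
\[
\log\frac{e_{-\theta}(p_{\SW})\,e_{-\theta}(p_{\NE})}{e_\theta(p_{\NW})\,e_\theta(p_{\SE})}=\varepsilon^2f(u)\bigl(\kappa_f(u)-2\theta+o(1)\bigr).
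\]
This proves necessity. Conversely, let~$\kappa_f\ge2\theta$ and~$\theta'<\theta$. On a fine grid in a compact subrectangle, $\Delta_{\theta'}>0$ on all squares, and so for all tables by lemma~\ref{lem:merge}. Approximate an arbitrary block by grid blocks, and let~$\theta'\uparrow\theta$. The upper bound is proved in the same way.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:frank}]
The conclusion passes to weak limits. Applying~$t\mapsto n\arctan(t/n)$ to each coordinate, we may assume that~$\mu$ has compact support. By lemma~\ref{lem:approx}, we may assume that~$\nu$ gives positive mass to every point~$(a_i,b_j)$ of a finite grid, and that~$\Delta_\theta>0$ for all tables of this matrix. Say that a table~$q$ \emph{exceeds} a table~$p$ if
\[
q_{\SW}\ge p_{\SW},\quad q_{\NE}\ge p_{\NE},\quad q_{\NW}\le p_{\NW},\quad q_{\SE}\le p_{\SE}.
\]
This implies~$\Delta_\theta(q)\ge\Delta_\theta(p)$. Therefore
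\begin{equation}
\label{eq:no}
\mbox{no table of~$\mu$ exceeds a table of the matrix of~$\nu$.}
\end{equation}

For~$t\in(0,1]$, let~$s^t:=s_1+ts_2$. Let~$\mathcal H_t$ be the set of functions~$h$ on the grid, with~$h(a_1,b_1)=0$, that minimize
\[
\int\max_x\,[s^t(u,x)-h(x)]\,d\mu(u)+\int h\,d\nu.
\]
Given~$t$ and~$h$, let~$M(u)$ be the set of grid points that attain the maximum, for~$u\in\R^2$. By Kantorovich duality \citep[theorem~5.10]{Villani}, $\mathcal H_t$ is not empty. Moreover, for each~$h\in\mathcal H_t$, every optimal coupling for~$s^t$ has its support in~$\{(u,x):x\in M(u)\}$, and is $s^t$-cyclically monotone. Each grid point belongs to~$M(u)$ for some~$u$ in the support of~$\mu$, so the sets~$\mathcal H_t$ are uniformly bounded. They are convex, and their graph is closed in~$t\in(0,1]$. Let~$\mathcal C$ be the closed cone of functions whose mixed differences are all non positive, i.e., the submodular functions.

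\emph{Step 1: if~$h\in\mathcal C$, $u\ll v$, $x\in M(u)$ and~$y\in M(v)$, then~$x\le y$.} This is the argument of \cite{Topkis}. If~$x\not\le y$, assumption~\ref{ass:s} gives
\[
s^t(u,x\wedge y)+s^t(v,x\vee y)>s^t(u,x)+s^t(v,y),
\]
while~$h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$. This contradicts the optimality of~$x$ or of~$y$.

\emph{Step 2: $\mathcal H_t$ does not meet the boundary of~$\mathcal C$.} Suppose that~$h\in\mathcal H_t\cap\mathcal C$ has zero mixed difference on a square with points~$x^{\SW},x^{\NE},x^{\NW},x^{\SE}$ and table~$p$. On this square, the gain in~$s^t(u,x)-h(x)$ from raising~$x_k$ does not depend on the other coordinate of~$x$. It is a continuous strictly increasing function~$\phi_k(u_k)$. The sets
\[
E^-:=\{u:x^{\SW}\in M(u)\},\qquad E^+:=\{u:x^{\NE}\in M(u)\}
\]
are not empty, with~$\phi_k\le0$ on the first and~$\phi_k\ge0$ on the second. So~$\phi_k$ has a unique zero~$z_k$, and~$u\le z\le v$ for all~$u\in E^-$ and~$v\in E^+$. Let~$\alpha_k:=\inf_{E^-}u_k$ and~$\alpha_k':=\sup_{E^+}u_k$, which may be infinite. Let~$q$ be the table of~$\mu$ on~$(\alpha_1,\alpha_1')\times(\alpha_2,\alpha_2')$, divided at~$z$. Horizontal and vertical lines are $\mu$-null, so~$q_{\SW}\ge\mu(E^-)\ge p_{\SW}$ and~$q_{\NE}\ge\mu(E^+)\ge p_{\NE}$.

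Let~$w\in(\alpha_1,z_1)\times(z_2,\alpha_2')$. There are~$u\in E^-$ with~$u_1<w_1$ and~$v\in E^+$ with~$v_2>w_2$. Then~$u\ll w\ll v$, and step~1 shows that~$M(w)$ is contained in the square. Since~$\phi_1(w_1)<0<\phi_2(w_2)$, we get~$M(w)=\{x^{\NW}\}$. Hence~$q_{\NW}\le p_{\NW}$, and symmetrically~$q_{\SE}\le p_{\SE}$. This contradicts~(\ref{eq:no}).

\emph{Step 3: $\mathcal H_t\subset\mathcal C$ for small~$t$.} For~$h\in\mathcal H_t$, define~$z_{ij}$ by
\[
t\,[s_2(z_{ij},b_{j+1})-s_2(z_{ij},b_j)]=h(a_i,b_{j+1})-h(a_i,b_j).
\]
Both grid points receive mass, so the solution exists, is unique, and is bounded uniformly in~$t$. Points sent to~$(a_i,b_j)$ have~$u_2\le z_{ij}$, and points sent to~$(a_i,b_{j+1})$ have~$u_2\ge z_{ij}$. Thus~$z_{ij}$ is non decreasing in~$j$. If~$h\notin\mathcal C$, then~$z_{ij}<z_{i+1,j}$ for some~$i,j$. With~$z:=z_{ij}$, an optimal coupling then satisfies
\begin{equation}
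\label{eq:cut}
x_1=a_i,\ x_2\le b_j\ \Rightarrow\ u_2\le z,\qquad\quad
x_1=a_{i+1},\ x_2>b_j\ \Rightarrow\ u_2\ge z.
\end{equation}
Suppose this occurs along a sequence~$t\to0$. Extract a subsequence along which~$i,j$ are fixed and~$z$ and the couplings converge. The limit satisfies~(\ref{eq:cut}) and is $s_1$-cyclically monotone. So~$x_1$ is almost surely a non decreasing function of~$u_1$, and the events~$x_1=a_i$ and~$x_1=a_{i+1}$ correspond to adjacent vertical strips. Let~$q$ be the table of~$\mu$ on these strips, divided at height~$z$. Let~$p$ be the table of~$\nu$ on columns~$i$ and~$i+1$, divided after row~$j$. By~(\ref{eq:cut}), $q_{\SW}\ge p_{\SW}$ and~$q_{\NE}\ge p_{\NE}$. The tables have the same column sums, so~$q$ exceeds~$p$. This contradicts~(\ref{eq:no}).

\emph{Step 4: continuation.} By convexity and step~2, each~$\mathcal H_t$ lies in the interior of~$\mathcal C$ or is disjoint from~$\mathcal C$. The set of~$t$ for which~$\mathcal H_t$ meets~$\mathcal C$ is closed in~$(0,1]$. So is the set of~$t$ for which it meets the complement of the interior of~$\mathcal C$. These two sets partition~$(0,1]$, and the first is not empty by step~3. Hence~$\mathcal H_1\subset\mathcal C$. By step~1, the optimal couplings for~$s$ are order preserving.
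\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:lorenz}]
By theorem~\ref{thm:frank}, $Q$ is order preserving. Its limit from the northeast is a non decreasing version on~$(0,1)^2$. With~$U$ uniform, $\mathcal L_X(r)=r_1r_2\,\mathbb E\,Q(r_1U_1,r_2U_2)\le r_1r_2\,\mathbb E\,Q(U)$, which is the bound on the Lorenz map.

Let~$E_{jt}:=\{Q_j>t\}$, with area~$|E_{jt}|$. The Gini index of~$X_j$ is~$1-\int_0^\infty|E_{jt}|^2dt$. So~$G(X)$ minus the average of the two marginal indices equals
\[
\sum_{j=1}^2\int_0^\infty\Bigl(\tfrac12|E_{jt}|^2-2\int_{E_{jt}}(1-u_1)(1-u_2)\,du\Bigr)dt.
\]
Up to a null set, $E_{jt}=\{1-u_1<\phi(1-u_2)\}$ for a non increasing~$\phi:(0,1)\to[0,1]$. The integrand is then
\[
\frac12\Bigl(\int_0^1\phi\Bigr)^2-\int_0^1y\,\phi(y)^2dy=\int_0^1\!\!\int_0^y\phi(y)\bigl(\phi(z)-\phi(y)\bigr)\,dz\,dy\ge0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Becker(1973)]{Becker}
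G.~S. Becker. A theory of marriage: Part I. \emph{Journal of Political Economy}, 81:813--846, 1973.

\bibitem[Berestycki and Nirenberg(1991)]{BN}
H.~Berestycki and L.~Nirenberg. On the method of moving planes and the sliding method. \emph{Boletim da Sociedade Brasileira de Matem\'atica}, 22:1--37, 1991.

\bibitem[Boerma et~al.(2025)]{BOT}
J.~Boerma, A.~Ottolini, and A.~Tsyvinski. Multidimensional sorting: Comparative statics. arXiv:2512.10853, 2025.

\bibitem[Brenier(1991)]{Brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44:375--417, 1991.

\bibitem[Caffarelli(1990)]{Caff90}
L.~A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation. \emph{Annals of Mathematics}, 131:135--150, 1990.

\bibitem[Caffarelli(1992)]{Caff92}
L.~A. Caffarelli. The regularity of mappings with a convex potential. \emph{Journal of the American Mathematical Society}, 5:99--104, 1992.

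\bibitem[Caffarelli(2000)]{Caff00}
L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214:547--563, 2000.

\bibitem[Carlier et~al.(2010)]{CGS}
G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41:2554--2576, 2010.

\bibitem[Chernozhukov et~al.(2017)]{CGHH}
V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry. Monge-Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem[Cordero-Erausquin(1999)]{Cordero}
D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 329:199--202, 1999.

\bibitem[Fan et~al.(2022)Fan, Henry, Pass, and Rivero]{FHPR}
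Y.~Fan, M.~Henry, B.~Pass, and J.~A. Rivero. Lorenz map, inequality ordering and curves based on multidimensional rearrangements. arXiv:2203.09000, 2022.

\bibitem[Gastwirth(1971)]{Gastwirth}
J.~L. Gastwirth. A general definition of the Lorenz curve. \emph{Econometrica}, 39:1037--1039, 1971.

\bibitem[Gilbarg and Trudinger(2001)]{GT}
D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Holland and Wang(1987)]{HW}
P.~W. Holland and Y.~J. Wang. Dependence function for continuous bivariate densities. \emph{Communications in Statistics, Theory and Methods}, 16:863--876, 1987.

\bibitem[Jhaveri(2019)]{Jhaveri}
Y.~Jhaveri. On the (in)stability of the identity map in optimal transportation. \emph{Calculus of Variations and Partial Differential Equations}, 58, 2019.

\bibitem[Lindenlaub(2017)]{Lindenlaub}
I.~Lindenlaub. Sorting multidimensional types: Theory and application. \emph{Review of Economic Studies}, 84:718--789, 2017.

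\bibitem[McCann(1995)]{McCann}
R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80:309--323, 1995.

\bibitem[Schriever(1987)]{Schriever}
B.~F. Schriever. An ordering for positive dependence. \emph{Annals of Statistics}, 15:1208--1214, 1987.

\bibitem[Starr(2009)]{Starr}
S.~Starr. Thermodynamic limit for the Mallows model on $S_n$. \emph{Journal of Mathematical Physics}, 50:095208, 2009.

\bibitem[Starr and Walters(2018)]{SW}
S.~Starr and M.~Walters. Phase uniqueness for the Mallows measure on permutations. \emph{Journal of Mathematical Physics}, 59:063301, 2018.

\bibitem[Sukeda and Sei(2024)]{SS}
I.~Sukeda and T.~Sei. Relative local dependence of bivariate copulas. arXiv:2407.16948, 2024.

\bibitem[Topkis(1978)]{Topkis}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

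\bibitem[Villani(2009)]{Villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
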